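# THE CHEBYSHEV CENTER CUTTING PLANE ALGORITHM CAN BE EXPONENTIAL EVEN WHEN ITS CENTERS ARE UNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Lv, Guo, Gao and Zhao gave an $O(1/\varepsilon^3)$ efficiency estimate for a proximal Chebyshev center cutting plane algorithm. We study the underlying algorithm, which has no proximal term, keeps all cuts and takes the best recorded value as its upper bound. For 1-Lipschitz convex functions on the unit cube of $\mathbb R^n$, we prove that its worst-case number of oracle calls is $\varepsilon^{-n/2+O(\sqrt n)}$ as $\varepsilon\to0$. On the bad instances every center and every subgradient along the slow part of the run is unique, so no tie-breaking rule helps. For a suitable accuracy of order $1/n$, the algorithm already needs $2^{n-O(\sqrt n)}$ calls. We also treat the feasibility form of the method, with an oracle returning the first violated inequality of a list. In each fixed dimension $n\ge3$ it can need a number of cuts of order $(R/\rho)^{n/3}$ under every choice of centers, where $R$ and $\rho$ are the outer and inner radii.

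*Mathematics Subject Classification.* Primary: 90C25; Secondary: 90C60, 65K05.

*Key words and phrases.* Nonsmooth optimization, cutting plane method, localization set, Chebyshev center, worst-case complexity.

## 1. Introduction

Lagrangian relaxation, decomposition and semi-infinite programming lead to problems of the form

$$\min f(z)\quad\text{s.t. } z\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is a polytope and $f:\mathbb R^n\to\mathbb R$ is convex. An oracle returns the value and one subgradient of $f$ at any point. Write $f^*$ for the optimal value.

Kelley's method [8] queries a minimizer of the cutting plane model. Elzinga and Moore [4] proposed to query instead the center of a largest ball inside the current localization set, its Chebyshev center. This costs one linear program per iteration. The idea was carried to semi-infinite programming in [10, 12]. Ouorou [15] added a proximal term, and Shen, Lv, Guo, Gao and Zhao [16], following Kiwiel [9], gave an $O(1/\varepsilon^3)$ estimate for the resulting algorithm pc³pa.

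These works leave open how efficient the Chebyshev center itself is. The known linear rates hold only between consecutive feasibility cuts [12, Theorem 8] and do not bound the total work. The closest negative results we know are the examples for Kelley's method in [6, Chapter XV], due to Nemirovski, and in [14, Example 3.3.1]. In both, the model has many minimizers and an unfavorable one is selected. Such examples leave open the possibility that a sensible selection rule repairs the method.

In this paper we show that no selection rule repairs the Chebyshev center algorithm. Let $X=[0,1]^n$ with $n\ge17$, and let $\varepsilon\le2^{-26}/n$. For the algorithm that keeps all cuts and uses the best recorded value, we construct a 1-Lipschitz convex function that requires more than

$$\Big(\frac{2^{-26}}{n\varepsilon}\Big)^{(n-11\sqrt n-16)/2}$$

oracle calls, with every center along the way unique. An upper bound with exponent $n/2$ shows that this exponent is asymptotically sharp. By comparison, the subgradient method needs $O(n/\varepsilon^2)$ calls and the center of gravity method $O(n\log(n/\varepsilon))$, see [13].

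The mechanism is specific to Chebyshev centers. Cuts are scaled by their norms, so a decrease of the upper bound shifts different cuts by different amounts. Small improvements of the best value therefore move the center along the solution path of a parametric linear program. We use this to make the algorithm collect cuts that define a much longer path, and then follow that path. The construction needs very small improvements to be accepted. Our second result, for feasibility problems, involves no function values at all.

Section 2 states the algorithm, and Section 3 proves the bounds for (1). Section 4 treats feasibility problems, and Section 5 concludes. No estimate from [16] is used. Norms are Euclidean, "linear" means homogeneous linear, and $B(z,R)$ is a closed ball.

## 2. Chebyshev center cutting plane algorithm

Given trial points $z^1,\dots,z^k$ and subgradients $g^i\in\partial f(z^i)$, put

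$$\ell_i(z)=f(z^i)+\langle g^i,z-z^i\rangle,\qquad U_k=\min_{i\le k}f(z^i).$$

The localization set [5] is $\{(z,t):\ell_i(z)\le t\le U_k,\ i\le k\}$. It contains a ball of radius $\sigma\ge0$ whose center lies over $z$ exactly when $\sigma\le\varrho_k(z)$, where

$$\varrho_k(z)=\min_{i\le k}\frac{U_k-\ell_i(z)}{1+\sqrt{1+\|g^i\|^2}}. \tag{2}$$

**Chebyshev center cutting plane algorithm for (1) (c³pa):**

**Step 0:** Choose $z^1\in X$ and set $k=1$.

**Step 1:** Obtain $f(z^k)$ and $g^k$ from the oracle and update $U_k$. If $g^k=0$, stop.

**Step 2:** Let $z^{k+1}$ be any maximizer of $\varrho_k$ on $X$, and put $\sigma_k=\varrho_k(z^{k+1})$. Increase $k$ by 1 and go to Step 1.

Let $k(\varepsilon)$ be the first $k$ with $U_k\le f^*+\varepsilon$.

**Remark 1.** Step 2 is subproblem (6) of [16], restricted to $X$, with the best trial point as the current point. The algorithm pc³pa adds a proximal term with parameter $\mu$. It also lowers the upper bound only when the improvement is at least $2\kappa\sigma_k$, where $0<\kappa<1$ is a parameter.

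## 3. Complexity analysis

We begin with the upper bound. It is a packing argument of the kind used in polyhedral approximation [3].

**Lemma 3.1.** *If $f$ is 1-Lipschitz, $\operatorname{diam}X\le D$ and $0<\varepsilon\le D$, then every run satisfies*

$$k(\varepsilon)\le2+2\ln(D/\varepsilon)+(25D/\varepsilon)^{n/2}.$$

*Proof.* The denominators in (2) lie in $[2,5/2]$. Evaluating $\varrho_k$ at a solution of (1) gives $\sigma_k\ge\frac25(U_k-f^*)$.

Consider the steps $k<k(\varepsilon)$. If $f(z^{k+1})<U_k-\sigma_k$, the gap $U_k-f^*$ shrinks to at most $3/5$ of its value. Since $U_1-f^*\le D$, there are at most $1+2\ln(D/\varepsilon)$ such steps.

At any other step, $\ell_i(z^{k+1})\le U_k-2\sigma_k\le f(z^{k+1})-\sigma_k$ for all $i\le k$. Adding $\ell_{k+1}(z^i)\le f(z^i)$ yields

$$\langle g^{k+1}-g^i,z^{k+1}-z^i\rangle\ge\sigma_k>2\varepsilon/5.$$

The points $y^i=z^i+Dg^i\in B(z^1,2D)$ thus satisfy $\|y^{k+1}-y^i\|^2\ge4D\sigma_k>D\varepsilon$. Comparing volumes bounds the number of these steps by $(1+4\sqrt{D/\varepsilon})^n\le(25D/\varepsilon)^{n/2}$. ∎

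We shall use a standard fact. Let $c$ be linear, let $Q$ be a polytope, and let $e_1,\dots,e_p$ be affine. Put $E=\max\{0,e_1,\dots,e_p\}$, and let $x^\circ$ minimize $c$ on $\{x\in Q:E(x)=0\}$. By linear programming duality, there is $\Lambda>0$ with

$$c(x-x^\circ)\ge-\Lambda E(x),\qquad x\in Q. \tag{3}$$

If the minimizer is unique, then (3) and Hoffman's error bound [7] give $\nu,\Lambda>0$ with

$$c(x-x^\circ)\ge\nu\|x-x^\circ\|-\Lambda E(x),\qquad x\in Q. \tag{4}$$

Let $Q$ be a polytope containing $0$, and let $\delta>0$. A **$\delta$-trap of length $N$ on $Q$** consists of points $x_1,\dots,x_N\in Q$, affine functions $a_1,\dots,a_N$, linear functions $u,v$ and numbers $\tau_1,\dots,\tau_N>0$ such that:

- **(T1)** $0$ is the only minimizer of $u$ on $Q$.
- **(T2)** $\|\nabla a_k\|\le2$ and $a_k\le2$ on $Q$. Moreover $a_k(0)\le0$, $a_k(x_k)\ge\delta$, and $a_k(x_l)\le0$ for $l\ne k$.
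- **(T3)** $v(x_1)>\dots>v(x_N)$. The point $x_k$ minimizes $u+\tau_kv$ on $Q_k=\{x\in Q:a_i(x)\le0,\ i<k\}$, and it is the only minimizer at which $v=v(x_k)$.

The next lemma shows that c³pa can be made to visit every point of a trap.

**Lemma 3.2.** *Suppose $Q\subset\mathbb R^{n-2}$ carries a $\delta$-trap of length $N$. Let $X=Q\times[0,1]^2$, let $z^1\in X$ have last coordinate at least $1/2$, and let $0<\varepsilon\le\delta/64$. Then there is a 1-Lipschitz, convex, piecewise affine $f$ with $k(\varepsilon)>N+2$. The points $z^2,\dots,z^{N+2}$ are the unique solutions of their subproblems, and $f$ is differentiable at $z^1,\dots,z^{N+2}$.*

*Proof.* Write $z=(x,\chi,\xi)$. Put $w=9/4$, $w'=1+\sqrt2$ and $\theta=1/w-1/w'>0$. For a small $\zeta>0$ define

$$V_k=2\varepsilon+\frac\zeta\theta(v-u)(x_k)\quad(k\le N),\qquad V_{N+1}=V_N-\zeta .$$

Since $x_{k+1}\in Q_k$, (T3) gives $u(x_{k+1}-x_k)\ge\tau_kv(x_k-x_{k+1})>0$. Hence $V_1>\dots>V_{N+1}$.

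Let $f=\max\{p_*,p_0,p_1,\dots,p_N\}$, where

$$\begin{aligned}
p_*(z)&=w'\big(\zeta u(x)-\zeta\chi-2\varepsilon\theta\big)+\pi_*\xi,\\
p_0(z)&=w\zeta v(x)+V_1\chi+\pi_0\xi,\\
p_k(z)&=w\zeta v(x)+\lambda_ka_k(x)+\pi_k\xi,\qquad \lambda_k=\frac{V_{k+1}-w\zeta v(x_k)}{a_k(x_k)} .
\end{aligned}$$

Note that $\delta\le2$ by (T2). As $\zeta\to0$, each $V_k$ tends to $2\varepsilon\le1/16$, and each $\lambda_k$ tends to a limit in $[\varepsilon,1/32]$. For small $\zeta$ we can therefore choose positive $\pi_*,\pi_0,\dots,\pi_N$ with

$$\|\nabla p_*\|=1,\qquad\|\nabla p_k\|=3/4\quad(0\le k\le N).$$

The denominator in (2) is then $w'$ for $p_*$ and $w$ for every other piece. Below, $o(1)$ refers to $\zeta\to0$.

*The first two calls.* At $z^1$ we have $p_*\ge\xi-1/100+o(1)$ and $p_k\le\frac34\xi+\frac1{16}+o(1)$. Since $\xi\ge1/2$, only $p_*$ is active, and $f(z^1)>V_1$. The next trial point minimizes $p_*$ on $X$, so $z^2=(0,1,0)$ by (T1). There $p_0=V_1$ and all other pieces are nonpositive. Thus $U_2=V_1$.

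*The later calls.* Let $1\le k\le N$. Suppose that the first $k+1$ calls have returned $p_*,p_0,\dots,p_{k-1}$ and that $U_{k+1}=V_k$. Then $\varrho_{k+1}=\min\{F,G\}$, where

$$F=\frac{V_k-p_*}{w'},\qquad G=\min_{0\le i<k}\frac{V_k-p_i}{w}.$$

At $(x_k,0,0)$ we have $F=V_k/w'+2\varepsilon\theta-\zeta u(x_k)$ and $G=V_k/w-\zeta v(x_k)$. By the definition of $V_k$, these values are equal. Call their common value $\sigma$.

Put $E(x)=\max\{0,a_1(x),\dots,a_{k-1}(x)\}$. For small $\zeta$ we have $V_1,\lambda_i\ge\varepsilon/2$, so on $X$

$$\max_{0\le i<k}p_i(z)\ge w\zeta v(x)+\frac\varepsilon4\big(\chi+E(x)\big).$$

Consequently

$$(F-\sigma)+\tau_k(G-\sigma)\le-\zeta(u+\tau_kv)(x-x_k)+\zeta\chi-\frac{\pi_*}{w'}\xi-\frac{\tau_k\varepsilon}9\big(\chi+E(x)\big). \tag{5}$$

By (3), the first term on the right is at most $\zeta\Lambda E(x)$, with $\Lambda$ independent of $\zeta$. Take $\zeta\max\{1,\Lambda\}<\tau_k\varepsilon/9$ for all $k$.

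If $\varrho_{k+1}(z)\ge\sigma$, the left side of (5) is nonnegative. This forces $\chi=\xi=E(x)=0$. Then (5) shows that $x$ minimizes $u+\tau_kv$ on $Q_k$ and that $F=G=\sigma$. The equation $F=\sigma$ gives $u(x)=u(x_k)$, hence $v(x)=v(x_k)$, and so $x=x_k$ by (T3).

Thus $z^{k+2}=(x_k,0,0)$ is the unique center. At this point $p_k=V_{k+1}$, while all other pieces are at most $o(1)$. The oracle returns $p_k$, and $U_{k+2}=V_{k+1}$. This completes the induction.

Finally, $f^*\le f(0)=0$ and $U_{N+2}=V_{N+1}>\varepsilon$. ∎

It remains to build a long trap on a cube, and we assemble one from simpler parts. A **stage of depth $\delta$** in $C=[0,1]^d$ consists of linear functions $b_i$ with $\|\nabla b_i\|\le1$, called its *guides*, and a $\delta$-trap on $Q=\{x\in C:b_i(x)\le0\text{ for all }i\}$ such that:

- **(S1)** All coefficients of $u$ are positive. Moreover $\|\nabla a_k\|\le1$ and $a_k\le1$ on $C$.
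- **(S2)** $v$ has a unique minimizer $x_\infty$ on $Q$. Moreover $v(x_1)<0$, and $a_k(x_\infty)=0$ for all $k$.

A stage of depth $\delta$ is also a stage of every smaller depth.

**Lemma 3.3.** *For every integer $q\ge1$ there is a stage in $[0,1]^3$ with no guides, length $q$ and depth $1/(3q^2)$.*

*Proof.* Use coordinates $(\alpha,\beta,\gamma)$. Put $h=1/q$, $t_k=kh$ and $e_k=(1-t_k)^2+h-h^2\in[0,1]$. Define

$$x_k=(t_k,\,t_k^2-ht_k,\,0),\qquad 3a_k=h^2-t_k^2+(2t_k-h)\alpha-\beta+e_k\gamma,$$

$$u=\alpha+\beta+\gamma,\qquad v=-\alpha-(\beta+\gamma)/4,\qquad x_\infty=(1,1,1).$$

Direct substitution gives $3a_k(x_l)=h^2-(t_k-t_l)^2$ and $a_k(x_\infty)=0$. Properties (T1), (T2), (S1), (S2) and the monotonicity in (T3) follow.

Let $s_1=0$ and $s_k=2t_{k-1}-h\in(0,2)$ for $k\ge2$. Choose $\tau_k\in[1,2)$ with $(\tau_k-1)/(1-\tau_k/4)=s_k$. Then $u+\tau_kv$ is a positive multiple of $\beta+\gamma-s_k\alpha$.

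On $Q_k$, the function $\beta-s_k\alpha$ is at least its value at $x_k$. This follows from $\beta\ge0$ if $k=1$, and from $a_{k-1}\le0=a_{k-1}(x_k)$ and $\gamma\ge0$ otherwise. So $x_k$ is a minimizer, and all minimizers lie on the line through $x_k$ with direction $(1,s_k,0)$. Since $v$ is strictly monotone on this line, (T3) holds. ∎

The next stage is much longer than its number of guides. Its path is obtained by repeated folding, an idea we take from deformed products [1] and from polyhedral approximations of the disc [2]. Its cuts separate points of a paraboloid, much as those in Nemirovski's example separate points of a sphere.

**Lemma 3.4.** *For all integers $r,m,q\ge1$ there is a stage in dimension $r(m+4)+1$ with at most $16rmq^m$ guides, length $q^{rm}$ and depth $1/(6rmq^2)$.*

*Proof.* Put $M=q^m$.

*One fold.* For $e\in\{1,\dots,2M\}$ define integers $i,i'$ and a map $\phi_e$ by

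$$\begin{aligned}
e=2i+1:&\quad i'=i,&&\phi_e(t)=(i+t/2)/M,\\
e=2i+2:&\quad i'=i+1,&&\phi_e(t)=(i+1-t/2)/M.
\end{aligned}$$

Thus $\phi_e$ maps $(0,1)$ bijectively onto $\big(\frac{e-1}{2M},\frac e{2M}\big)$. Define linear functions of $(\alpha,\beta,\alpha',\beta',\omega)$ by

$$\begin{aligned}
A_e&=M^2\beta-\beta'/4-2i'M\alpha+i'^2\omega,\\
B_e&=M^2\beta-\beta'/4+\alpha'/2-(2i+1)M\alpha+i(i+1)\omega .
\end{aligned}$$

Let $t'\in(0,1)$ and $t=\phi_{\bar e}(t')$. Put $s=Mt$ and $\Delta=t'/2$, so that $\Delta=\operatorname{dist}(s,\mathbb Z)$. At the point $(t,t^2,t',t'^2,1)$,

$$A_e=(s-i')^2-\Delta^2,\qquad B_e=(s-i)(s-i-1)+\Delta(1-\Delta).$$

Both are nonnegative. The first vanishes exactly when $i'$ is the integer nearest to $s$, and the second exactly when $i<s<i+1$. So both vanish if and only if $e=\bar e$. Comparing coefficients also gives the identity

$$M^2(\beta-2t\alpha+t^2\omega)=(1-t')A_{\bar e}+t'B_{\bar e}+\tfrac14(\beta'-2t'\alpha'+t'^2\omega). \tag{6}$$

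*The points and the guides.* The coordinates are $\omega$, and $\alpha_j,\beta_j\in\mathbb R$, $y_j\in\mathbb R^{m+2}$ for $j=1,\dots,r$. Abbreviate $\alpha_{r+1}=\omega/2$ and $\beta_{r+1}=\omega/4$. Let $A_{j,e},B_{j,e}$ denote $A_e,B_e$ evaluated at $(\alpha_j,\beta_j,\alpha_{j+1},\beta_{j+1},\omega)$.

List the grid $\{1/q,2/q,\dots,1\}^m$ as $P_1,\dots,P_M$, and put

$$Y(e)=(P_e,\|P_e\|^2/m,1)\quad(e\le M),\qquad Y(e)=0\quad(e>M).$$

For a word $\mathbf e=(e_1,\dots,e_r)\in\{1,\dots,2M\}^r$, set $t_{r+1}=1/2$ and $t_j=\phi_{e_j}(t_{j+1})$. Let $x(\mathbf e)$ be the point with

$$\omega=1,\qquad\alpha_j=t_j,\qquad\beta_j=t_j^2,\qquad y_j=Y(e_j).$$

Different words have different values of $t_1$.

The guides, after scaling, express the inequalities

$$A_{j,e}\ge0,\qquad B_{j,e}\ge0,\qquad|y_{j,l}-Y_l(e)\omega|\le K(A_{j,e}+B_{j,e})$$

for all $j,e,l$. At $x(\mathbf e)$ we have $A_{j,e}+B_{j,e}>0$ whenever $e\ne e_j$. We may thus fix $K$ so large that every $x(\mathbf e)$ lies in $Q$. There are $4rM(m+3)\le16rmM$ guides.

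*The objectives.* Put $c_t=\beta_1-2t\alpha_1-t\omega$, and fix a word $\mathbf e$. Apply (6) for $j=1,\dots,r$. The last remainder vanishes identically. Hence $\beta_1-2t_1\alpha_1+t_1^2\omega$ is a combination of the $2r$ functions $A_{j,e_j},B_{j,e_j}$ with positive coefficients.

It follows that $c_{t_1}\ge-(t_1^2+t_1)$ on $Q$, with equality exactly when $\omega=1$ and these $2r$ functions vanish. Since $2i'\ne2i+1$, these equations determine $(\alpha_j,\beta_j)$ successively for $j=r,\dots,1$. The remaining guides then give $y_j=Y(e_j)$. So $x(\mathbf e)$ is the unique minimizer of $c_{t_1}$ on $Q$.

Let $x_\infty=x(2M,\dots,2M)$, and let $t_\infty>1/2$ be its value of $t_1$. Let $x_1,\dots,x_N$ be the $N=M^r$ points with words in $\{1,\dots,M\}^r$, in increasing order of $t_1$. All of them have $t_1<1/2$.

Take $v=c_{t_\infty}$. Then $v(x_k)=t_1^2-2t_\infty t_1-t_\infty$ is negative and strictly decreasing in $k$. With $\tau_k=(1+t_1)/(t_\infty-t_1)$ we have $c_{-1}+\tau_kv=(1+\tau_k)c_{t_1}$.

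The coefficients of $c_{-1}$ are nonnegative. Let $u$ be $c_{-1}$ plus a small positive multiple of the sum of all coordinates. A unique minimizer on a polytope is unchanged by a small perturbation of the linear objective. Hence $x_k$ is the unique minimizer of $u+\tau_kv$ on $Q$.

*The cuts.* Write $y_j=(y_j',y_j'',y_j''')\in\mathbb R^m\times\mathbb R\times\mathbb R$. If $x_k$ has the word $\mathbf e$, define

$$a_k=\frac1{3rm}\sum_{j=1}^r\Big[2\langle P_{e_j},y_j'\rangle-my_j''-\Big(\|P_{e_j}\|^2-\frac1{2rq^2}\Big)y_j'''\Big].$$

This function vanishes at $0$ and at $x_\infty$, and it satisfies the bounds in (S1). If $x_l$ has the word $\bar{\mathbf e}$, then

$$3rm\,a_k(x_l)=\frac1{2q^2}-\sum_j\|P_{e_j}-P_{\bar e_j}\|^2 .$$

This proves (T2). In particular $x_k\in Q_k$, which completes (T3). ∎

The algorithm learns only from its own queries, so the guides of a stage have to be delivered to it. We attach them to the cuts of the preceding stage.

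**Lemma 3.5.** *Let $S_1,\dots,S_J$ be stages of depth $\delta$, with lengths $N_1,\dots,N_J$. Suppose that $S_1$ has no guides and that $S_{j+1}$ has at most $N_j$ guides for $j<J$. Then every unit cube whose dimension is at least the sum of their dimensions carries a $\delta$-trap of length $\sum_jN_j$.*

*Proof.* Surplus coordinates can be given coefficient 1 in $u$ and otherwise ignored, so assume there are none. Write $x=(x^1,\dots,x^J)$, and use a superscript $j$ for the data of $S_j$. Adding zero functions, list the guides of $S_{j+1}$ as $b^{j+1}_1,\dots,b^{j+1}_{N_j}$. Put $b_k^{J+1}=0$.

Take a small $\eta>0$ and a large $T$. For the pairs $(j,k)$ in lexicographic order, define

$$x_{j,k}=(x^1_\infty,\dots,x^{j-1}_\infty,x^j_k,0,\dots,0),\qquad a_{j,k}(x)=a^j_k(x^j)+\eta\,b^{j+1}_k(x^{j+1}),$$

$$u=\sum_ju^j(x^j),\qquad v=\sum_jT^{-j}v^j(x^j),\qquad\tau_{j,k}=T^j\tau^j_k .$$

Property (T1) is clear, and so are the size bounds in (T2) for small $\eta$. The value of $a_{j,k}$ is:

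- $a^j_k(0)\le0$ at the origin and at the points of earlier stages;
- $a^j_k(x^j_l)$ at $x_{j,l}$;
- $\eta b^{j+1}_k(x^{j+1})\le0$ at the points of later stages, because $a^j_k(x^j_\infty)=0$.

This proves (T2). The values $v(x_{j,k})$ decrease strictly, by (T3) and (S2) for the individual stages.

Fix $(j,k)$, and write $\tau=\tau^j_k$. Let $x$ be a point of the cube satisfying all earlier cuts. Put

$$d_l=\|x^l-x^l_\infty\|\quad(l<j),\qquad d_l=\|x^l\|\quad(l>j),\qquad d_0=d_{J+1}=0.$$

The earlier cuts imply

$$b^l_i(x^l)\le d_{l-1}/\eta\quad(2\le l\le j),\qquad a^j_i(x^j)\le\eta\,d_{j+1}\quad(i<k).$$

Split $(u+\tau_{j,k}v)(x-x_{j,k})$ into its $J$ blocks. Block $l$ has the objective $u^l+\tau T^{j-l}v^l$. By (3), (4) and (S1), there are $\nu,\Lambda>0$, independent of $\eta$, $T$, $j$ and $k$, such that its contribution is at least

$$\begin{cases}
\tau T^{j-l}\big(\nu d_l-\Lambda d_{l-1}/\eta\big)-\Lambda d_l,& l<j,\\
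-\Lambda\big(d_{j-1}/\eta+\eta d_{j+1}\big),& l=j,\\
(\nu-\Lambda\tau/T)\,d_l,& l>j.
\end{cases}$$

First fix $\eta<\nu/(2\Lambda)$, and then take $T$ large. In the sum of these bounds, every $d_l$ with $1\le l\le J$ and $l\ne j$ has a positive coefficient. Hence $x_{j,k}$ is a minimizer, and every minimizer has all $d_l=0$. For such a point, $x^j$ lies in $Q^j_k$ and minimizes $u^j+\tau v^j$ there. Property (T3) for $S_j$ finishes the proof. ∎

We can now prove the main result.

**Theorem 3.6.** *Let $X=[0,1]^n$ with $n\ge17$, and let $0<\varepsilon\le2^{-26}/n$. Let $r$ be the largest integer with $r^2+9r+7\le n$, so that $r^2\ge n-11\sqrt n-16$.*

*(a) For every 1-Lipschitz convex $f$, every run of c³pa satisfies*

$$k(\varepsilon)\le2+2\ln(\sqrt n/\varepsilon)+(25\sqrt n/\varepsilon)^{n/2}.$$

*(b) For every $z^1\in X$ there is a 1-Lipschitz, convex, piecewise affine $f$ such that*

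$$k(\varepsilon)>\Big(\frac{2^{-26}}{n\varepsilon}\Big)^{r^2/2}.$$

*For at least this many iterations, the center is unique and $f$ is differentiable at the trial point.*

*Proof.* The maximality of $r$ gives $r^2+11r+16\ge n$, which implies the stated bound on $r^2$. Part (a) is Lemma 3.1.

For (b), put $q=\lfloor2^{-12}/(r\sqrt\varepsilon)\rfloor\ge2$ and use the following stages.

| Stage | Construction | Dimension | Guides, at most | Length |
|---|---|---|---|---|
| $S_1$ | Lemma 3.3 with $256rq$ | $3$ | $0$ | $256rq$ |
| $S_2$ | Lemma 3.4 with $(r,1,16q)$ | $5r+1$ | $256rq$ | $(16q)^r$ |
| $S_3$ | Lemma 3.4 with $(r,r,q)$ | $r^2+4r+1$ | $16r^2q^r$ | $q^{r^2}$ |

We have $(16q)^r\ge16r^2q^r$, and all three depths are at least $\delta=2^{-18}(rq)^{-2}\ge64\varepsilon$. The dimensions add up to $r^2+9r+5\le n-2$. Lemma 3.5 therefore gives a $\delta$-trap on $[0,1]^{n-2}$ of length at least $q^{r^2}$.

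Reflecting the last coordinate if necessary, we may assume that $z^1_n\ge1/2$. Now apply Lemma 3.2 and use $q\ge2^{-13}/\sqrt{n\varepsilon}$. ∎

For $\varepsilon=2^{-28}/n$, part (b) gives $k(\varepsilon)>2^{n-11\sqrt n-16}$. Lemmas 3.2 and 3.3 alone give a lower bound of order $\varepsilon^{-1/2}$ on $[0,1]^5$. Thus the worst-case rate is sublinear already in dimension five.

If the domain may depend on $\varepsilon$, the loss in the exponent becomes a constant.

**Corollary 3.7.** *Let $n\ge6$ and $0<\varepsilon\le2^{-10}/n$. There are a polytope $X\subset[0,1]^n$, a starting point and a 1-Lipschitz convex $f$ with $k(\varepsilon)>(2^{-10}/(n\varepsilon))^{(n-5)/2}$. The centers are unique for at least this many iterations.*

*Proof.* Put $m=n-5$, $q=\lfloor1/(16\sqrt{n\varepsilon})\rfloor$ and $N=q^m$. List $\{1/q,\dots,1\}^m$ as $P_1,\dots,P_N$, and put $t_k=k/N$. In coordinates $(\alpha,\beta,y',y'')$, let $Q$ be the convex hull of $0$ and the points $x_k=(t_k,t_k^2,P_k,\|P_k\|^2/m)$. Take $u=\alpha+\beta$, $v=-\alpha$, $\tau_k=1+2t_k$ and

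$$2m\,a_k=\frac1{2q^2}-\|P_k\|^2+2\langle P_k,y'\rangle-my''.$$

Then $(u+\tau_kv)(x_l)=(t_l-t_k)^2-t_k^2$ and $2m\,a_k(x_l)=1/(2q^2)-\|P_k-P_l\|^2$. So these data form a $\delta$-trap with $\delta=1/(4mq^2)\ge64\varepsilon$, and Lemma 3.2 applies. ∎

**Remark 2.** In Lemma 3.2, each $-\varrho_k$ is piecewise affine with a unique minimizer on $X$, so it grows at least linearly away from that point. A sufficiently small proximal term does not move the minimizer. Each step also improves the best value strictly. Hence pc³pa, restricted to $X$ and keeping all cuts, makes the same queries once $\kappa$ and $\mu$ are below thresholds that depend on the instance. We claim no such lower bound for fixed $\kappa$ and $\mu$.

## 4. Feasibility problems

Let $K$ be the set of points of $B(0,R)$ that satisfy a finite list of linear inequalities. Suppose that $K$ contains a ball of radius $\rho$. The feasibility form of the Elzinga–Moore method starts from $B(0,R)$ and queries the center of a largest ball in the current set. It stops if this point is in $K$. Otherwise it adds the inequality returned by the oracle.

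The rejected centers are more than $\rho$ apart, so there are at most $(2R/\rho)^n$ of them. Central cutting methods are designed to work with any violated inequality [12]. We consider the oracle that returns the first one in the list.

**Lemma 4.1.** *For each $m\ge1$ there is $c_m>0$ with the following property. For all $0<\delta\le c_m$ and $\Lambda\ge1$, there are $N\ge c_m\delta^{-(m+2)/3}$ affine functions $\ell_k$ on $\mathbb R^m$, points $y_k$ and heights $h_k$ such that $\|\nabla\ell_k\|,|\ell_k(0)|,\|y_k\|,|h_k|\le1$ and:*

*(F1) $\ell_i(y_k)\le h_k$ for $i<k$;*

*(F2) if $\|y\|\le\Lambda$ and $\ell_i(y)\le h_k$ for all $i<k$, then $\ell_k(y)\ge h_k+\delta$.*

*Proof.* For $m=1$, take $\ell_k\equiv k\delta$, $y_k=0$ and $h_k=(k-1)\delta$ for $k\le1/\delta$.

Let $m\ge2$, and write $y=(y',z)\in\mathbb R^{m-1}\times\mathbb R$. For $0<s\le1/8$, a *cell* is a pair $(P,p)$, where $P\in4s\mathbb Z^{m-1}$, $\|P\|\le1/4$, and $p$ is an integer in $[0,1/(16s^2)]$. The number of cells is at least a constant times $s^{-(m+1)}$. Take $s=c\,\delta^{1/(m+1)}$, with $c$ so small that there are at least $J=\lfloor1/(8\delta)\rfloor$ cells. Number $J$ of them in nondecreasing order of $p$.

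Cell $j=(P,p)$ has the affine local coordinates

$$\hat y_j=\frac{y'-P}s,\qquad\hat z_j=\frac{z-2\langle P,y'\rangle+\|P\|^2}{s^2}-4p .$$

They satisfy $\hat z_j-\|\hat y_j\|^2=(z-\|y'\|^2)/s^2-4p$. Say that $y$ *belongs to* cell $j$ if $\|\hat y_j\|\le1$ and $|\hat z_j|\le1$. Such a point has $\|y\|\le1$.

Put $\lambda=s^2/8$. Apply the induction hypothesis with $\delta/\lambda$ and $(\Lambda+1)/s$ in place of $\delta$ and $\Lambda$. This is possible for small $\delta$, because $\delta/\lambda$ is of order $\delta^{(m-1)/(m+1)}$. We obtain data $\tilde\ell_i,\tilde y_i,\tilde h_i$ for $i\le\tilde N$, where $\tilde N$ is at least a constant times $\delta^{-(m-1)/3}$.

If $y$ belongs to a cell $(P',p')$ later than cell $j$, then

$$\tilde\ell_i(\hat y_j)-\hat z_j\le3+\|\hat y_j\|-\|\hat y_j\|^2-4(p'-p)\le0. \tag{7}$$

The last inequality holds because either $p'\ge p+1$, or $p'=p$ and $\|\hat y_j\|\ge3$.

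Choose $0<\eta\le\lambda$ so that $|\eta\hat z_j|\le\delta/4$ on $B(0,\Lambda)$ for all $j$. For $j=1,\dots,J$ in turn, append to the list

$$\varphi_j=2j\delta+\eta\hat z_j,\qquad\text{followed by}\qquad\varphi_{j,i}=\varphi_j+\lambda\big(\tilde\ell_i(\hat y_j)-\hat z_j\big),\quad i=1,\dots,\tilde N.$$

To $\varphi_j$ assign the point with local coordinates $(0,0)$ and the height $(2j-2)\delta+\delta/4$. To $\varphi_{j,i}$ assign the point with local coordinates $(\tilde y_i,\tilde h_i)$ and the height $H=2j\delta+\eta\tilde h_i$. The size bounds hold because $2j\delta\le1/4$, and because the term multiplied by $\lambda$ contributes at most $1/4$ to both the gradient norm and the value at $0$.

By (7), every function from an earlier cell is at most $(2j-2)\delta+\delta/4$ at the points of cell $j$. Together with (F1) for the smaller list, this gives (F1).

Property (F2) for $\varphi_j$ follows from $\varphi_j\ge2j\delta-\delta/4$ on $B(0,\Lambda)$. For $\varphi_{j,i}$, suppose that $\|y\|\le\Lambda$ and that all earlier functions are at most $H$ at $y$. From $\varphi_j\le H$ we get $\hat z_j\le\tilde h_i$. For $l<i$, the inequality $\varphi_{j,l}\le H$ then gives

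$$\lambda\tilde\ell_l(\hat y_j)\le\eta\tilde h_i+(\lambda-\eta)\hat z_j\le\lambda\tilde h_i .$$

By the induction hypothesis, $\tilde\ell_i(\hat y_j)\ge\tilde h_i+\delta/\lambda$. Hence

$$\varphi_{j,i}(y)=2j\delta+\lambda\tilde\ell_i(\hat y_j)-(\lambda-\eta)\hat z_j\ge H+\delta .$$

The list has at least $J\tilde N$ members, which is of order $\delta^{-(m+2)/3}$. ∎

**Theorem 4.2.** *For each $n\ge3$ there is $c_n'>0$ with the following property. Whenever $0<\rho\le c_n'R$, there is a list of inequalities such that $K$ contains a ball of radius $\rho$ and the method, with the first-violated oracle, adds at least $c_n'(R/\rho)^{n/3}$ cuts. The same list works for every choice of centers.*

*Proof.* Scale so that $R=8$. Apply Lemma 4.1 with $m=n-2$, $\delta=8\rho$ and $\Lambda=8$. Use coordinates $(y,h,\xi)\in\mathbb R^m\times\mathbb R\times\mathbb R$. For small $\zeta>0$ put

$$\varrho(h)=\frac{4\rho-\zeta h}{1+\sqrt{1+\zeta^2}},\qquad\nu_k=\sqrt{1+\|\nabla\ell_k\|^2}\le\sqrt2 .$$

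The list is

$$\xi\ge1,\qquad\xi+\zeta h\le1+4\rho,\qquad\frac{\ell_k(y)-h}{\nu_k}\le\varrho(-1)\quad(k=1,\dots,N).$$

The first two centers are $0$ and $(0,0,9/2)$, and they produce the first two inequalities. A ball centered at $(y,h,\xi)$ that satisfies these two inequalities has radius at most $\varrho(h)$. This radius is attained when $\xi=1+\varrho(h)$. The ball of this kind over $(y,h)=(0,1)$ lies in $K$, and its radius exceeds $\rho$ for small $\zeta$.

Suppose that the inequalities for $\ell_1,\dots,\ell_{k-1}$ have been added. By (F1), the current set contains a ball of radius $\varrho(h_k)$ over $(y_k,h_k)$. Any largest ball therefore has a center $(y,h,\xi)$ with $h\le h_k$. For $i<k$ this center satisfies

$$\ell_i(y)\le h+\nu_i\big(\varrho(-1)-\varrho(h_k)\big)\le h_k+2\zeta .$$

By (F2) and the compactness of $B(0,8)$, these inequalities imply $\ell_k(y)\ge h_k+\delta/2$ once $\zeta$ is small enough. Then

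$$\frac{\ell_k(y)-h}{\nu_k}\ge2\sqrt2\,\rho>\varrho(-1).$$

The center satisfies all earlier inequalities of the list, so the oracle returns the one for $\ell_k$. By induction, all $N$ of them are added. ∎

## 5. Conclusions

On the unit cube, the Chebyshev center algorithm with all cuts and the best recorded upper bound has worst-case exponent $n/2-O(\sqrt n)$, however its subproblems are solved. On suitable polytopes the exponent is within $5/2$ of the upper bound. In feasibility form, with the first-violated oracle, the exponent is at least $n/3$ under every selection rule.

Unlike the classical examples for Kelley's method, these bounds do not depend on an unfavorable choice among several solutions. A guarantee polynomial in $n$ and $1/\varepsilon$ therefore requires a change in the algorithm itself, such as the proximal term of [15, 16] or the level projection of [11].

We have not determined whether the $\sqrt n$ loss on the cube is necessary. The exact exponent in Section 4 also remains undetermined.

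## References

[1] N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemp. Math.*, 223 (1999), 57–90.

[2] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, 26 (2001), 193–205.

[3] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory*, 10 (1974), 227–236.

[4] J. Elzinga and T. G. Moore, A central cutting plane algorithm for the convex programming problem, *Math. Program.*, 8 (1975), 134–145.

[5] J.-L. Goffin, A. Haurie and J.-P. Vial, Decomposition and nondifferentiable optimization with the projective algorithm, *Management Sci.*, 38 (1992), 284–302.

[6] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, Berlin, 1993.

[7] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, 49 (1952), 263–265.

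[8] J. E. Kelley, The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.*, 8 (1960), 703–712.

[9] K. C. Kiwiel, Efficiency of proximal bundle methods, *J. Optim. Theory Appl.*, 104 (2000), 589–603.

[10] K. O. Kortanek and H. No, A central cutting plane algorithm for convex semi-infinite programming problems, *SIAM J. Optim.*, 3 (1993), 901–918.

[11] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, *Math. Program.*, 69 (1995), 111–147.

[12] S. Mehrotra and D. Papp, A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization, *SIAM J. Optim.*, 24 (2014), 1670–1697; arXiv:1306.3437.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

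[15] A. Ouorou, A proximal cutting plane method using Chebychev center for nonsmooth convex optimization, *Math. Program.*, 119 (2009), 239–271.

[16] J. Shen, J. Lv, F.-F. Guo, Y.-L. Gao and R. Zhao, A new proximal Chebychev center cutting plane algorithm for nonsmooth optimization and its convergence, *J. Ind. Manag. Optim.*, 14 (2018).
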